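# A Short Proof of the Lipschitz Property of Symmetric Complexities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composing a function class with an $L$-Lipschitz map that fixes $0$ multiplies its complexity by at most $2L$, and by at most $L$ if the map is odd. This holds for Rademacher, Gaussian and all other symmetric integrable multipliers. We give a proof whose central step is one change of variables and one use of the Lipschitz condition. Ambroladze and Shawe-Taylor stated the result for all zero-mean multipliers. We show that both bounds are false in that generality, and that they hold there for monotone maps or with doubled constants. We also remove the factor 2 from their Rademacher bound for Lipschitz functions on $[0,1]$ that have a zero.

## 1. Introduction

**Definition 1 (Empirical complexity).** *Fix points $x_1,\dots,x_l$ of a set $X$, and let $r_1,\dots,r_l$ be independent with a common distribution $\mu$ on $\mathbb R$ having a finite first moment. For a nonempty class $F$ of real functions on $X$, put*

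$$\hat C_l(F)=\mathbb E\Big[\sup_{f\in F}\frac2l\Big|\sum_{i=1}^l r_if(x_i)\Big|\Big].$$

*For $\mu$ uniform on $\{\pm1\}$ this is the empirical Rademacher complexity $\hat R_l(F)$.*

Generalization bounds involve the complexity of a loss class $A\circ F$. The Lipschitz property bounds it in terms of the complexity of $F$.

For Rademacher variables the property appears in Ledoux and Talagrand [5, Theorem 4.12], in a stronger form involving a convex function. Their proof distinguishes four cases. The simplest proof I know for plain expectations is that of Meir and Zhang [7]; see also Maurer [6]. It merges two suprema into one over pairs of functions, applies the Lipschitz condition, removes an absolute value by interchanging the members of the pair, and separates the suprema again. Ambroladze and Shawe-Taylor [1] (see also [2]) likewise work with pairs, and choose between two ways of assigning them.

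From these proofs I keep the outer frame: $A$ is removed one coordinate at a time, and the absolute value is split into two one-sided suprema. The contribution is the one-coordinate step, Lemma 1, which can be viewed as dual to the argument with pairs. It uses no pairs of functions, no interchange and no cases. One more line gives the convex form of [5].

## 2. Lipschitz property for general complexity

Throughout, $A:\mathbb R\to\mathbb R$ is $L$-Lipschitz and $A(0)=0$. A *contraction* is a 1-Lipschitz map.

**Theorem 1.** *Let $\mu$ be symmetric. Then for every class $F$,*

$$\hat C_l(A\circ F)\le 2L\,\hat C_l(F).$$

*If $A$ is odd, then $\hat C_l(A\circ F)\le L\,\hat C_l(F)$.*

These are Theorems 3 and 4 of [1], with one difference: there $\mu$ is only required to have zero mean. The proof in [1] gives equal weight to $r_1$ and $-r_1$, so it too uses symmetry. As I recall it, the journal version [3], which I could not consult, assumes symmetry. The next theorem shows that the zero-mean statements are false, and gives valid replacements.

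**Theorem 2.** *Consider distributions $\mu$ with zero mean.*

*(a) Both bounds of Theorem 1 hold for every such $\mu$ if $A$ is monotone.*

*(b) For general $A$ they hold with $4L$ and $2L$ in place of $2L$ and $L$.*

*(c) Each bound of Theorem 1 fails for some such $\mu$, some $A$ (odd, for the second bound) and some finite $F$.*

Part (b) is standard symmetrization. Khribch and Chérief-Abdellatif [4] treat centered multipliers differently, by comparing them with a dominating symmetric law. Theorem 1 is proved in Section 3, which does not depend on the later sections.

## 3. Proofs

**Lemma 1.** *Let $u,b$ be real functions on a nonempty finite set $F$, let $A$ be a contraction, and let $r$ be symmetric and integrable. Then*

$$\mathbb E\max_F\big(b+rA(u)\big)\le \mathbb E\max_F\,(b+ru).$$

*Proof.* Condition on $|r|=\rho$, where we may assume $\rho>0$. Write the two equally likely values on the right as

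$$\max_F\,(b\pm\rho u)=c\pm\rho t .$$

Then $b+\rho|u-t|\le c$ on $F$, and therefore $b+\rho|A(u)-A(t)|\le c$ on $F$. That is,

$$\max_F\big(b\pm\rho A(u)\big)\le c\pm\rho A(t).\tag{1}$$

Averaging over the sign gives $c$ in both displays. ∎

Geometrically, the points $(u,b)$ lie under a tent with apex $(t,c)$, so their images lie under the tent with apex $(A(t),c)$, which has the same height.

*Proof of Theorem 1.* The case $L=0$ is trivial, so by scaling let $L=1$. Identify $f$ with the vector of its values $f_i=f(x_i)$. By separability of $\mathbb R^l$ and monotone convergence, we may take $F$ finite. We may also assume $0\in F$, since adding it changes neither complexity. Put

$$X_f=\sum_i r_if_i,\qquad Y_f=\sum_i r_iA(f_i).$$

For $i=1,\dots,l$ in turn, condition on the $r_j$ with $j\neq i$ and apply Lemma 1 with $u=f_i$ and $b=\sum_{j<i}r_jf_j+\sum_{j>i}r_jA(f_j)$. This gives

$$\mathbb E\max_F Y_f\le\mathbb E\max_F X_f.\tag{2}$$

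Since $Y_0=0$, we have $\max|Y_f|\le\max Y_f+\max(-Y_f)$. Applying (2) to the multipliers $r_i$ and to the multipliers $-r_i$ yields

$$\mathbb E\max_F|Y_f|\le 2\,\mathbb E\max_F|X_f|.$$

If $A$ is odd, apply (2) to $F\cup(-F)$ instead. It then reads $\mathbb E\max_F|Y_f|\le\mathbb E\max_F|X_f|$. ∎

**Remark (the convex form).** Let $G:\mathbb R\to[0,\infty)$ be convex and nondecreasing. Since $|A(t)|\le|t|$,

$$G(c+\rho A(t))+G(c-\rho A(t))\le G(c+\rho t)+G(c-\rho t).$$

By (1), Lemma 1 and hence (2) remain true with $G$ applied to each maximum. Splitting the absolute value as above and using convexity gives

$$\mathbb E\,G\big(\tfrac12\max|Y_f|\big)\le\mathbb E\,G\big(\max|X_f|\big).$$

The argument allows a different contraction fixing $0$ in each coordinate, so it also proves [5, Theorem 4.12].

## 4. Question: is zero mean enough?

We prove Theorem 2. For (a) and (b), keep the reductions and notation of Section 3.

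*Proof of (a).* Replacing $A$ by $-A$ if necessary, let $A$ be nondecreasing. In the setting of Lemma 1, let $t$ be the value of $u$ at a maximizer of $b$. Since $r(A(u)-A(t))\le\max\{0,r(u-t)\}$,

$$\max_F\big(b+r(A(u)-A(t))\big)\le\max_F\big(b+r(u-t)\big).$$

Taking expectations gives the conclusion of Lemma 1 whenever $\mathbb Er=0$. The proof of Theorem 1 uses symmetry nowhere else. ∎

*Proof of (b).* Let $(r_i')$ be an independent copy of $(r_i)$. By Jensen's inequality, replacing $r_i$ by $r_i-r_i'$ does not decrease the complexity of $A\circ F$. By the triangle inequality, it at most doubles that of $F$. Apply Theorem 1 to the symmetric variables $r_i-r_i'$. ∎

*Proof of (c), second bound.* Let $r_i=\delta_i-p$, where the $\delta_i$ are Bernoulli with mean $p=1/20$. Let $F$ consist of the single vector $f=(3,-1,-1,-1)$. Let $A$ be the odd contraction with $A(t)=-t$ on $[0,1]$ and $A(t)=t-2$ for $t\ge1$. Then $A(f_i)=1$ for all $i$, and

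$$\mathbb E|X_f|=\mathbb E|3\delta_1-\delta_2-\delta_3-\delta_4|\le6p<8p(1-p)^4=\mathbb E|Y_f|.\qquad∎$$

*Proof of (c), first bound.* Suppose that the bound $2L$ holds for all zero-mean $\mu$, all $A$ and all finite $F$. We derive a contradiction in three steps.

**Step 1: different laws and maps in different coordinates.** Let $N_1,\dots,N_k$ be independent Poisson variables with means $\lambda_j>0$. Let $A_1,\dots,A_k$ be contractions fixing $0$, and let $T\subset\mathbb R^k$ be finite. We claim that

$$\mathbb E\max_{t\in T}\Big|\sum_j(N_j-\lambda_j)A_j(t_j)\Big|\le2\,\mathbb E\max_{t\in T}\Big|\sum_j(N_j-\lambda_j)t_j\Big|.\tag{3}$$

We separate scales, as in Doeblin's construction of universal laws. Write $P(\lambda)$ for a Poisson variable of mean $\lambda$ with its mean subtracted, so that $\mathbb E|P(\lambda)|\le\min\{2\lambda,\sqrt\lambda\}$. For a large integer $M$, let $\mu$ be the law of the independent sum

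$$\sum_{m=1}^kM^{2m}P(\lambda_mM^{-3m}).$$

Take disjoint blocks $B_j$ of $M^{3j}$ indices each. Let $F$ contain, for each $t\in T$, the vector equal to $M^{-2j}t_j$ on $B_j$. The variables $U_j=M^{-2j}\sum_{i\in B_j}r_i$ are independent, and

$$U_j=\sum_{m=1}^kM^{2(m-j)}P\big(\lambda_mM^{3(j-m)}\big).$$

The term $m=j$ has the law of $N_j-\lambda_j$. The terms $m>j$ have $L^1$ norm $O(M^{-1})$, and the terms $m<j$ have $L^1$ norm $O(M^{-1/2})$.

Set $A(0)=0$ and $A(M^{-2j}t_j)=M^{-2j}A_j(t_j)$ for all $t\in T$ and all $j$. Suppose that $x,y$ are nonzero points of this finite set arising from different $j$, with $|y|\le|x|$. Then $|y|/|x|=O(M^{-2})$, so for large $M$ the definition is consistent, and

$$|A(x)-A(y)|\le|x|+|y|\le(1+o(1))|x-y|.$$

Thus $A$ is $(1+o(1))$-Lipschitz on this set, and extends piecewise linearly to $\mathbb R$ with the same constant. The supposed bound for $\mu$, $A$ and $F$ gives (3) as $M\to\infty$.

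**Step 2: removing the centering on the right.** We claim that (3) implies

$$\mathbb E\max_{t\in T}\Big|\sum_j(N_j-\lambda_j)A_j(t_j)\Big|\le2\,\mathbb E\max_{t\in T}\Big|\sum_jN_jt_j\Big|.\tag{4}$$

Put $d_t=\sum_j\lambda_jt_j$ and $K=\max_T|d_t|$. Add two blocks of $n$ new coordinates, each coordinate having Poisson mean $\eta=n^{-2/3}$. Use the map $|\cdot|$ on the first block and $-|\cdot|$ on the second. Extend each $t\in T$ in all ways of the following kind: put $K+d_t$ and $-(K-d_t)$ in two distinct coordinates of the same new block, and $0$ in the other new coordinates.

Since $n\eta\to\infty$ and $n\eta^2\to0$, with probability tending to 1 all new counts are $0$ or $1$, and each value occurs at least twice in each block. On this event, up to $O(\eta)$, the extensions of $t$ give the sums

$$\sum_j(N_j-\lambda_j)A_j(t_j)\pm\big[(K+d_t)z+(K-d_t)z'\big]$$

on the left of (3), and

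$$\sum_jN_jt_j+\big[-d_t+(K+d_t)z-(K-d_t)z'\big]$$

on the right. All choices of the sign and of $z,z'\in\{0,1\}$ occur. The first bracket has minimum $0$ and maximum $2K$. The second takes the values $\pm K$ and $\pm d_t$. Hence the two maxima equal those in (4) plus $2K$ and $K$ respectively, up to $O(\eta)$.

The largest new count has second moment at most $1+O(n\eta^2)$. Both maxima are therefore bounded in $L^2$, and the exceptional event contributes $o(1)$ to the expectations. Let $n\to\infty$ in (3) and cancel $2K$ to obtain (4).

**Step 3: inequality (4) is false.** Take one coordinate with count $N$ of mean $\theta$ and map $|\cdot|$. Take $k$ further coordinates with counts $N_j$ of mean $1/(4k)$ and the identity map. Then $S=\sum_{j=1}^kN_j$ is Poisson with mean $1/4$ and independent of $N$. Let

$$T=\big(\{0\}\times\{\pm1\}^k\big)\cup\{\pm(1,-1,\dots,-1)\}.$$

Inequality (4) becomes

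$$\mathbb E\max\Big\{\sum_{j=1}^k\big|N_j-\tfrac1{4k}\big|,\ |N-\theta|+\big|S-\tfrac14\big|\Big\}\le2\,\mathbb E\max\{S,|N-S|\}.$$

The first sum is at least $S+\frac14-\frac S{2k}$. Let $k\to\infty$, and subtract $\mathbb E(S+\frac14)=2\,\mathbb ES$ from both sides. This gives

$$\mathbb E\big(|N-\theta|-\tfrac12\mathbf 1_{S\ge1}\big)_+\le2\,\mathbb E(N-2S)_+ .$$

Put $q=\mathbb P(S=0)<1$ and take $\theta<1/2$. The events $\{S=0\}$ and $\{S\ge1,\,N=1\}$ show that the left side is at least

$$\theta e^{-\theta}\big[2q+(1-q)(\tfrac12-\theta)\big].$$

The right side is at most $2q\theta+2\,\mathbb E(N-2)_+=2q\theta+O(\theta^3)$. Dividing by $\theta$ and letting $\theta\to0$ gives $(1-q)/2\le0$, a contradiction. ∎

I do not determine the best constant for zero-mean multipliers. Theorem 2 places it in $(2,4]$.

## 5. Lipschitz functions on an interval

Let $\Delta=[0,1]$, and let $H$ consist of the $L$-Lipschitz functions on $\Delta$ that have a zero, whose position may depend on the function. Theorem 5 of [1] gives $\hat R_l(H)\le2L\hat R_l(\mathbf 1_\Delta)$, and gives the constant $L$ for the subclass vanishing at the origin. The proof there finds the extremal function and compares central binomial coefficients. The authors ask whether the factor 2 is needed for all of $H$. It is not.

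**Theorem 3.** *Let $\mu$ be symmetric. For all $x_1,\dots,x_l\in\Delta$,*

$$\hat C_l(H)\le L\,\hat C_l(\mathbf 1_\Delta),$$

*with equality when $x_1=\dots=x_l=1$.*

The proof starts from the integral representation familiar from the Kantorovich distance on the line. I have not been able to check whether this improvement appears in [3].

*Proof.* Put $U_s=\sum_{i:\,x_i>s}r_i$ and $V_s=\sum_{i:\,x_i\le s}r_i$. If $h\in H$ and $h(z)=0$, then

$$\sum_ir_ih(x_i)=\int_z^1h'(s)U_s\,ds-\int_0^zh'(s)V_s\,ds .$$

Since $|h'|\le L$ almost everywhere,

$$\sup_{h\in H}\Big|\sum_ir_ih(x_i)\Big|\le L\int_0^1\max\{|U_s|,|V_s|\}\,ds=\frac L2\int_0^1\big(|U_s+V_s|+|U_s-V_s|\big)\,ds .$$

By symmetry, both $U_s+V_s$ and $U_s-V_s$ have the law of $\sum_ir_i$. Taking expectations proves the bound. When all $x_i=1$, the function $h(x)=Lx$ attains it. ∎

## References

[1] A. Ambroladze and J. Shawe-Taylor. *Rademacher complexity and Lipschitz functions.* Workshop slides, University of Southampton.

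[2] A. Ambroladze and J. Shawe-Taylor. Complexity of pattern classes and Lipschitz property. *Algorithmic Learning Theory*, 2004.

[3] A. Ambroladze, E. Parrado-Hernández and J. Shawe-Taylor. Complexity of pattern classes and the Lipschitz property. *Theoretical Computer Science* 382, 2007.

[4] E. M. Khribch and B.-E. Chérief-Abdellatif. Convex order under a tail envelope. arXiv:2612.04017, 2026.

[5] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[6] A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

[7] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* 4, 2003.
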